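# Necessary and sufficient design conditions for local polynomial estimation of conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional quantile and its derivatives are estimated at a point by an unconstrained local polynomial fit. The observations are independent, the covariate is scalar, and the fixed design is arbitrary subject to full rank. The quantile function is Hölder smooth, and the conditional density is bounded away from zero and infinity near the quantile. Upper and lower exponential bounds of the same order are proven for the error probabilities. They show, without any tail assumption, that the rescaled coefficients are jointly consistent if and only if the smallest eigenvalue of the rescaled Gram matrix tends to infinity. For tight errors, a single coefficient is consistent if and only if its least squares variance factor tends to zero. If also the density is continuous and the bias bound does not dominate, the usual normal limit holds for all such error distributions if and only if the least squares weights of that coefficient are uniformly negligible. Leverages need not be small. The same criteria are obtained for linear models of fixed dimension.

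*Keywords and phrases:* Local polynomial estimation; quantile regression; arbitrary fixed design; consistency; asymptotic normality.

## 1 Introduction

Kukush, Beirlant and Goegebeur (2005) studied a local polynomial version of the regression quantile of Koenker and Bassett (1978) under fixed design. Their consistency theorem requires bounded coefficients, polynomial tails, a growth condition on the local sample size, and a positive share of the design points in each of several parts of the window. Their normality theorem for degree $p\ge1$ restricts the coefficients so strongly that the estimator is asymptotically the local constant one. They ask what happens without constraints.

We answer this question by conditions on the design that are both necessary and sufficient. They turn out to be the conditions known for least squares from Eicker (1963) and Drygas (1976). The criterion for joint consistency also covers the constrained estimator. It shows that the design condition of Kukush *et al.* needs a correction, since it is not sufficient for $p=2$.

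For regular random designs, local polynomial quantile estimators were studied by Chaudhuri (1991), Fan *et al.* (1994), and Guerre and Sabbah (2012). Spokoiny *et al.* (2013) give finite-sample upper bounds for fixed designs under a condition of small modelling bias. In linear models, the limit theorems of Pollard (1991) and Knight (1998) assume that the largest leverage tends to zero. Portnoy (2012) approximates the density of the estimator under stronger design conditions.

The closest earlier results concern consistency in linear models with Gram matrix $S_n$. Zhao *et al.* (1993) proved that $S_n^{-1}\to0$ is sufficient for i.i.d. errors. Chen *et al.* (1995) and Bai and Wu (1997) obtained necessary conditions that are weaker than $S_n^{-1}\to0$ in general. We prove that this condition is itself necessary, contrast by contrast, for every error distribution whose density is bounded away from zero and infinity near the quantile. To our knowledge this is new, as is the normality criterion for one contrast with unrestricted leverages.

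Two arguments carry the proofs. The first compares the exact density of a regression quantile, point by point, with its density in a Gaussian model. The second shows that on the line no design can amplify the approximation error.

Section 2 contains the results, Section 3 the proofs, and Section 4 some closing remarks.

## 2 Estimator and its asymptotic properties

### 2.1 The model

Let $Y_1,\dots,Y_n$ be independent, with distribution functions $F_{Y|x_i}$. The real design points $x_i$ are nonrandom, may be repeated, and may depend on $n$. Fix $\theta\in(0,1)$, an integer $p\ge0$, a point $x^*$ and an open interval $\mathcal X\ni x^*$. Put $Q(x):=\inf\{y:F_{Y|x}(y)\ge\theta\}$.

**Condition (i).** *$Q\in C^p(\mathcal X)$, and $|Q^{(p)}(x)-Q^{(p)}(x^*)|\le H|x-x^*|^\gamma$ on $\mathcal X$ for some $H>0$ and $\gamma\in(0,1]$.*

**Condition (ii).** *There are $C_1,C_2,\delta>0$ such that, for every $x\in\mathcal X$, the law $F_{Y|x}$ has a density $f_{Y|x}$ on $(Q(x)-\delta,Q(x)+\delta)$ with values in $[C_1,C_2]$.*

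Up to the choice of neighborhoods, these are the first two conditions of Kukush *et al.* Away from the quantile, atoms and arbitrary tails are allowed.

Let $h_n\to0$, with $[x^*-h_n,x^*+h_n]\subset\mathcal X$. Let $I_n$ be the set of indices of the design points in this window, and $n_h:=\#I_n$. Throughout, the window is assumed to contain at least $p+1$ distinct design points. Denote
$$t_i:=\frac{x_i-x^*}{h_n},\qquad \mathbf t_i:=(1,t_i,\dots,t_i^p)^\top,\qquad \beta_j:=\frac{Q^{(j)}(x^*)}{j!},\qquad \mathbf d:=(\beta_jh_n^j)_{j=0}^p .$$
With $\rho(y):=\theta y^++(1-\theta)y^-$, the estimator $\hat{\mathbf d}$ is any measurable solution of
$$\min_{\mathbf b\in\mathbb R^{p+1}}\ \sum_{i\in I_n}\rho(Y_i-\mathbf t_i^\top\mathbf b),\tag{1}$$
and $\hat\beta_j:=\hat d_j/h_n^j$. The *constrained estimator* of Kukush *et al.* solves (1) subject to $|b_j|\le L_j$, $j=1,\dots,p$, with fixed $L_j>0$.

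The design enters through $S_n:=\sum_{i\in I_n}\mathbf t_i\mathbf t_i^\top$ and the quantities
$$\lambda_n:=\lambda_{\min}(S_n),\qquad w_{ij}:=(S_n^{-1}\mathbf t_i)_j,\qquad \sigma_{nj}^2:=(S_n^{-1})_{jj}=\sum_{i\in I_n}w_{ij}^2 .$$
The $w_{ij}$ are the least squares weights for $d_j$. We also write $\omega_n:=Hh_n^{p+\gamma}$.

### 2.2 Consistency

**Theorem 1.** *Assume (i) and (ii). There are $c,C>0$, depending only on $p,\theta,C_1,C_2,\delta$, such that for every $n$, every design and every $\varepsilon\in[C\omega_n,c]$,*
$$c\,e^{-C\lambda_n\varepsilon^2}\le P\big(\|\hat{\mathbf d}-\mathbf d\|>\varepsilon\big)\le C\,e^{-c\lambda_n\varepsilon^2}.\tag{2}$$
*Moreover, the following holds for both the unconstrained and the constrained estimator.*

*(a) $(\hat\beta_j-\beta_j)h_n^j\xrightarrow{P}0$ for all $j=0,\dots,p$ if and only if $\lambda_n\to\infty$.*

*(b) $\sum_nP(\|\hat{\mathbf d}-\mathbf d\|>\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $\sum_ne^{-\varepsilon\lambda_n}<\infty$ for all $\varepsilon>0$.*

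Kukush *et al.* state the convergence in (a) under three further assumptions: a polynomial tail bound, $n_hh_n^{2p}\to\infty$, and, for $p\ge1$, a share of the points bounded away from zero in each of $p+2$ equal parts of the window. The first two can be replaced by $n_h\to\infty$ once the third is corrected as follows.

For $p=2$, place $N$ observations at each of the four points $t=\pm\frac12\pm\frac1N$. Each quarter of the window then contains a quarter of the points. But $\sum_i(t_i^2-\frac14)^2\le16/N$, so $\lambda_n\to0$ and consistency fails. The gap is in their Lemma 4, which overlooks roots at the common endpoint of two parts.

With $2p+1$ parts, every nonzero polynomial of degree at most $p$ is free of roots on some closed part. Compactness then gives $\lambda_n\asymp n_h$, and (2) gives the rate $n_h^{-1/2}+h_n^{p+\gamma}$.

A single coefficient, such as the quantile itself, can be consistent when the others are not. For this we need only tightness.

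**Condition (iii).** *$\sup_{x\in\mathcal X}P(|Y|>M\mid x)\to0$ as $M\to\infty$.*

**Theorem 2.** *Assume (i), (ii), and either (iii) or $\lambda_n\to\infty$. Then for each $j$,*
$$(\hat\beta_j-\beta_j)h_n^j=O_p(\sigma_{nj}+\omega_n).\tag{3}$$
*If $\omega_n=O(\sigma_{nj})$, this order is exact: for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{m\in\mathbb R}P\big(|\hat d_j-m|>c\,\sigma_{nj}\big)>0.\tag{4}$$
*For any $h_n\to0$, we have $(\hat\beta_j-\beta_j)h_n^j\xrightarrow{P}0$ if and only if $\sigma_{nj}\to0$, and $\hat\beta_j\xrightarrow{P}\beta_j$ if and only if $\sigma_{nj}/h_n^j\to0$. In particular,*
$$\hat\beta_0\xrightarrow{P}Q(x^*)\iff (S_n^{-1})_{00}\to0 .$$
*Relation (4) and the necessity statements need only (i) and (ii).*

Necessity holds in each individual model and for each choice of the minimizer.

Tightness cannot simply be omitted from the sufficiency part. Take $p=1$, with $N\to\infty$ observations at $t=h_n$ and one observation $Y$ at $t=1$. Then $\sigma_{n0}\to0$, and $\hat\beta_0=(\hat q-h_nY)/(1-h_n)$, where $\hat q$ is a sample quantile of the first group. Conditions (i) and (ii) allow $P(Y>1/h_n)$ to stay away from zero, and then $\hat\beta_0$ is inconsistent.

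### 2.3 Asymptotic normality

**Condition (ii)\*.** *Condition (ii) holds, and $f_{Y|x}(y)$ is jointly continuous at $(x,y)=(x^*,Q(x^*))$, with value $f_*$ there.*

**Condition (iv).** *For the given $j$, $\max_{i\in I_n}|w_{ij}|/\sigma_{nj}\to0$.*

Put $m_{nj}:=\sum_{i\in I_n}w_{ij}Q(x_i)$. A choice of minimizer is called *equivariant* if adding $\mathbf t_i^\top\mathbf b$ to each $Y_i$ adds $\mathbf b$ to $\hat{\mathbf d}$. The lexicographically smallest minimizer is an example.

**Theorem 3.** *Assume (i), (ii)\*, either (iii) or $\lambda_n\to\infty$, and $\omega_n=O(\sigma_{nj})$. Then $m_{nj}-d_j=O(\omega_n)$, and (iv) implies*
$$\frac{\hat d_j-m_{nj}}{\sigma_{nj}}\xrightarrow{\mathcal D}N\Big(0,\frac{\theta(1-\theta)}{f_*^2}\Big).\tag{5}$$
*Conversely, suppose that (5) holds for an equivariant minimizer in the single model $f_{Y|x}(y)=\theta(1-\theta)e^{-\rho(y)}$. Then (iv) holds.*

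If $\lambda_n\asymp n_h\to\infty$, then (iv) is automatic and the bandwidth condition reads $n_hh_n^{2(p+\gamma)}=O(1)$. Kukush *et al.* need at least $n_hh_n^{2\gamma}\to0$.

Condition (iv) does not force small leverages. Let $p\ge1$, $x_i=x^*+2^{-i}$ and $h_n=2^{-\lfloor n/2\rfloor}$. All entries of $S_n$ except $(S_n)_{00}=n_h$ converge, and the block with indices $1,\dots,p$ has a positive definite limit. Block inversion gives $\sigma_{n0}^2\sim1/n_h$ and $w_{i0}=O(1/n_h)$. Under (i), (ii)\* and (iii), $\hat\beta_0$ is therefore asymptotically normal at the rate $n_h^{-1/2}$. Yet the point $t=1$ has leverage at least $3/4$, and no other rescaled coefficient is consistent.

To obtain a confidence interval, let $\hat q$ be the sample $\theta$-quantile of the responses in the window, and put
$$\hat f:=\frac{\#\{i\in I_n:|Y_i-\hat q|\le n_h^{-1/4}\}}{2n_h^{3/4}} .$$
Condition (iv) forces $n_h\to\infty$, so $\hat q\xrightarrow{P}Q(x^*)$ by Theorem 1 for degree zero. The empirical distribution function of these responses is uniformly within $O_p(n_h^{-1/2})$ of its mean. Hence $\hat f\xrightarrow{P}f_*$. Under the assumptions leading to (5) with $j=0$, and if $\omega_n=o(\sigma_{n0})$, the interval
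$$\hat\beta_0\pm\Phi^{-1}(1-\alpha/2)\sqrt{\theta(1-\theta)}\;\sigma_{n0}/\hat f$$
covers $Q(x^*)$ with probability tending to $1-\alpha$. Here $\Phi$ is the standard normal distribution function.

### 2.4 The linear model

Let $Y_i=\mathbf x_i^\top\boldsymbol\beta+e_i$, $i\le n$, with nonrandom $\mathbf x_i\in\mathbb R^k$ that may depend on $n$, and $k$ fixed. Here $S_n:=\sum_i\mathbf x_i\mathbf x_i^\top$ is nonsingular, and $\hat{\boldsymbol\beta}$ is any measurable minimizer of $\sum_i\rho(Y_i-\mathbf x_i^\top\mathbf b)$. For $\mathbf c_n\ne0$, put $s_n^2:=\mathbf c_n^\top S_n^{-1}\mathbf c_n$ and $X_n:=\mathbf c_n^\top(\hat{\boldsymbol\beta}-\boldsymbol\beta)/s_n$.

**Theorem 4.** *Let the $e_i$ be i.i.d. with $P(e_i\le0)=\theta$ and with a density near $0$ that is bounded away from zero and infinity.*

*(a) $X_n=O_p(1)$, and $P(|X_n|>c)\ge c$ for a constant $c>0$ that does not depend on $n$, $\mathbf c_n$ or the design. Hence $\mathbf c_n^\top(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{P}0$ if and only if $s_n\to0$, and $\hat{\boldsymbol\beta}$ is consistent if and only if $S_n^{-1}\to0$.*

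*(b) If the density is continuous at $0$ with value $f_*$, and $\max_i|\mathbf c_n^\top S_n^{-1}\mathbf x_i|/s_n\to0$, then $X_n$ has the limit in (5). This design condition is necessary in the sense of Theorem 3.*

The lower bound in (a) does not hold for all estimators, so it cannot come from an information inequality. For example, let $Y_i=\beta/i+e_i$ with errors uniform on $[-1,1]$. Then $S_n$ is bounded, but any estimator $b$ with $\max_{i\le n}|Y_i-b/i|\le1$ is consistent.

## 3 Proofs

We first work in a *normalized model*. It consists of vectors $z_1,\dots,z_N\in\mathbb R^k$ with $\sum_iz_iz_i^\top=I_k$, a nonrandom vector $r\in\mathbb R^N$, and independent errors $e_i$. The distribution functions of the errors satisfy $F_i(0)=\theta$ and have densities $f_i\in[C_1,C_2]$ on $(-\delta,\delta)$.

Let $Z$ be the matrix with rows $z_i^\top$, and $\ell:=\max_i\|z_i\|^2\le1$. Note that $\sum_i\|z_i\|^2=k$. Denote by $\mathcal M$ the nonempty compact set of minimizers of
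$$L(u):=\sum_i\big[\rho(e_i+r_i-z_i^\top u)-\rho(e_i)\big].$$
Constants $c,C>0$ depend only on $k,\theta,C_1,C_2,\delta$ and may change from line to line.

Let $\eta(s):=\int_0^{|s|}\min(y,1)\,dy$ and $G(u):=\sum_i\eta(z_i^\top u)$. The function $\eta$ is even and convex, and
$$\tfrac12\min(s^2,|s|)\le\eta(s)\le\tfrac12s^2,\qquad \eta(s+s')\le2\eta(s)+2\eta(s'),\qquad \eta(\alpha s)\le\alpha^2\eta(s)\quad(\alpha\ge1).$$
The expectation $E[\rho(e_i-s)-\rho(e_i)]=\int_0^s(F_i(y)-\theta)\,dy$ lies between $c\eta(s)$ and $C\eta(s)$. Therefore
$$EL(u)-EL(0)\ge cG(u)-C\|r\|^2,\qquad 0\le EL(u)\le C\big(G(u)+\|r\|^2\big).\tag{6}$$
Since $|z_i^\top u|\le\sqrt\ell\,\|u\|$, we have $2G(u)\ge\min(\|u\|^2,\|u\|/\sqrt\ell)$. Thus
$$\|u\|^2\le2G(u)+4\ell\,G(u)^2.\tag{7}$$

**Lemma 1.** (Pollard, 1991). *If random convex functions on $\mathbb R^k$ converge pointwise in probability to a finite nonrandom function, then they converge in probability uniformly on compact sets.*

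**Lemma 2.** *Consider a sequence of normalized models with common $k,\theta,C_1,C_2,\delta$ and with $\sqrt\ell\,\|r\|=O(1)$. Suppose that the errors form a tight family or that $\ell\to0$. Then $\sup_{u\in\mathcal M}\|u\|=O_p(1+\|r\|)$.*

*Proof.* By (7), it suffices to prove $\sup_{\mathcal M}G=O_p(1+\|r\|^2)$. Take any $T=T_n$ with $T/(1+\|r\|^2)\to\infty$, and let $K:=\{G\le T\}$. We must show that $P(\mathcal M\subset K)\to1$.

**1. Variance at a point**

For real $e,s$ and $M\ge1$,
$$|\rho(e-s)-\rho(e)-\rho(-s)|\le2\min(|e|,|s|),\qquad \min(e^2,s^2)\le2M^2\eta(s)+s^2I(|e|>M).$$
Put $s_i:=z_i^\top u-r_i$ and $\tau(M):=\max_iP(|e_i|>M)$. Then
$$\operatorname{Var}L(u)\le8M^2\sum_i\eta(s_i)+4\tau(M)\|s\|^2 .$$
Let $u=u_n\in\alpha K$ with fixed $\alpha\ge1$. Then $\sum_i\eta(s_i)=O(T)$, and $\|s\|^2=O(T+\ell T^2)$ by (7). Hence
$$\operatorname{Var}L(u)/T^2=O\big(M^2/T+\tau(M)\ell\big).$$
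Letting $n\to\infty$ and then $M\to\infty$ gives $\operatorname{Var}L(u)=o(T^2)$.

**2. Uniformity**

The set $K$ is a symmetric convex body. By John's theorem there is an invertible matrix $A=A_n$ with $AB\subset K\subset\sqrt k\,AB$, where $B$ is the closed unit ball.

By (6), the convex functions $y\mapsto EL(Ay)/T$ are uniformly bounded on bounded sets. So every subsequence has a further subsequence along which they converge locally uniformly (Rockafellar, 1970, Theorem 10.9). By part 1 and Lemma 1, $L(Ay)/T$ converges in probability to the same limit, uniformly on $\sqrt kB$. It follows that $\sup_K|L-EL|=o_p(T)$.

On $\partial K$, (6) gives $EL(u)-EL(0)\ge cT/2$ for large $n$. Thus, with probability tending to one, $L>L(0)$ on $\partial K$. Convexity then gives $\mathcal M\subset K$. $\square$

**Lemma 3.** *If $C\|r\|\le R\le\ell^{-1/2}$, then $P(\sup_{u\in\mathcal M}\|u\|\ge R)\le Ce^{-cR^2}$.*

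*Proof.* On the sphere $\|u\|=R$ we have $G(u)=R^2/2$. So (6) gives $EL(u)-EL(0)\ge c_0R^2$ there, for a constant $c_0>0$. By convexity it suffices to bound $P(W\ge c_0R^2)$, where
$$W:=\sup_{\|u\|\le R}\big|L(u)-L(0)-E[L(u)-L(0)]\big| .$$
The function $\rho$ is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, with independent random signs $\epsilon_i$,
$$EW\le4R\,E\Big\|\sum_i\epsilon_iz_i\Big\|\le4R\sqrt k .$$
Changing $e_i$ changes $W$ by at most $2R\|z_i\|$. For $R\ge8\sqrt k/c_0$, the bounded differences inequality (McDiarmid, 1989) yields $P(W\ge c_0R^2)\le\exp(-c_0^2R^2/(8k))$. Smaller $R$ are covered by enlarging $C$. $\square$

Fix an ordered orthonormal basis of $\mathbb R^k$. For $y\in\mathbb R^N$, let $U(y)$ be the minimizer of $\sum_i\rho(y_i-z_i^\top u)$ that is lexicographically smallest in this basis. Then $U(y+Zb)=U(y)+b$.

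The next lemma combines two classical facts. One is the finite-sample density formula of Koenker and Bassett (1978), which we derive again in order to cover nonunique minimizers. The other is that, under Gaussian errors, an equivariant estimator equals the least squares estimator plus an independent term.

**Lemma 4.** *(Gaussian comparison) On the open set $O:=\{u:\max_i|z_i^\top u-r_i|<\delta\}$, the law of $U(e+r)$ has a density $g$ such that*
$$g(u)\ge C_1^k\,E\exp\Big(-\tfrac12\|U(\xi-q)-Z^\top\xi\|^2\Big).$$
*Here $\xi\sim N(0,I_N)$ and $q_i:=\Phi^{-1}\big(F_i(z_i^\top u-r_i)\big)$.*

*Proof.* **1. The exact density**

The vectors $z_i$ with zero residual at $U(y)$ span $\mathbb R^k$. Otherwise the objective would be affine, hence constant, on a segment centered at $U(y)$, and one end of the segment would be lexicographically smaller.

By convexity, $U(y)=u$ if and only if the increment of the objective from $u$ to $u+s$ is nonnegative for all small $s$, and positive for all small lexicographically negative $s$. For small $s$ this increment is a positively homogeneous function determined by the signs of the residuals $y_i-z_i^\top u$. So these signs alone decide whether $U(y)=u$.

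Now let $y=e+r$. Let $J$ range over the sets of $k$ indices for which the submatrix $Z_J$ is invertible, and put $u_J:=Z_J^{-1}y_J$. Given $y_J$ with $u_J\in O$, the other residuals at $u_J$ are independent and almost surely nonzero. The $i$th is negative with probability $F_i(z_i^\top u_J-r_i)$.

Hence, up to a null set, the event $\{U(y)\in O\}$ splits according to the set $J$ of zero residuals. A change of variables gives the density
$$g(u)=\sum_J|\det Z_J|\,\prod_{i\in J}f_i(z_i^\top u-r_i)\;\pi_J\Big(\big(F_i(z_i^\top u-r_i)\big)_{i\notin J}\Big),\qquad u\in O.\tag{8}$$
Here $\pi_J$ is the probability that independent signs, negative with the stated probabilities, form a pattern for which $U=u_J$. It is a polynomial that does not depend on the error distributions.

**2. Comparison**

Fix $u\in O$. The $q_i$ are finite, because $f_i>0$ on $(-\delta,\delta)$. Part 1 also applies to the data $\xi-q$, on the whole of $\mathbb R^k$. It gives a continuous density $g^*$ of $U(\xi-q)$.

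We have $P(\xi_i-q_i\le0)=F_i(z_i^\top u-r_i)$. So the factors $\pi_J$ in $g^*(0)$ are the same as those in $g(u)$. The Gaussian densities are at most $(2\pi)^{-1/2}$, while $f_i\ge C_1$. Therefore
$$g(u)\ge C_1^k(2\pi)^{k/2}g^*(0).$$

The vector $\zeta:=Z^\top\xi\sim N(0,I_k)$ is independent of $\xi-Z\zeta$. By equivariance, $U(\xi-q)=\zeta+V$, where $V:=U(\xi-Z\zeta-q)$ is independent of $\zeta$. Thus
$$v\mapsto(2\pi)^{-k/2}E\exp(-\|v-V\|^2/2)$$
is also a continuous density of $U(\xi-q)$. It equals $g^*$ everywhere, and taking $v=0$ completes the proof. $\square$

**Lemma 5.** *There is a constant $\delta_0\in(0,1]$ with the following property. If $\max_i|r_i|\le\delta_0$, $\sqrt\ell\,\|r\|\le1$ and $0<R\le\delta_0/\sqrt\ell$, then for every unit vector $\mathbf a$ and every real $m$,*
$$P\big(|\mathbf a^\top u-m|>R\ \text{ for all }u\in\mathcal M\big)\ge c\exp\big(-C(R^2+\|r\|^2)\big).$$

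*Proof.* Choose $\delta_0\le1$ with $4\delta_0<\delta$ and $8C_2\delta_0\le\min(\theta,1-\theta)$. Replacing $(\mathbf a,m)$ by $(-\mathbf a,-m)$ if needed, assume $m\le0$.

Define $U$ by a basis whose first vector is $\mathbf a$. Let $B$ be the open ball with center $(R+\delta_0)\mathbf a$ and radius $\delta_0$. If $U(e+r)\in B$, then $\mathbf a^\top u>R$ for all $u\in\mathcal M$. So it suffices to bound $g$ from below on $B$.

For $u\in B$ we have $\|u\|\le R+2\delta_0\le3\delta_0/\sqrt\ell$, whence $|z_i^\top u-r_i|\le4\delta_0$. Thus $u\in O$, and $F_i(z_i^\top u-r_i)$ lies in $[\theta/2,(1+\theta)/2]$, where $\Phi^{-1}$ is Lipschitz. The numbers $r_i':=\Phi^{-1}(\theta)-q_i$ therefore satisfy $|r_i'|\le C|z_i^\top u-r_i|$, and
$$\|r'\|\le C(1+R+\|r\|),\qquad \sqrt\ell\,\|r'\|\le C.$$

The data $\xi_i-q_i=(\xi_i-\Phi^{-1}(\theta))+r_i'$ form a normalized model with a fixed error law. There is a constant $C'$, uniform over all such models, with
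$$P\big(\|U(\xi-q)\|\le C'(1+\|r'\|)\big)\ge3/4 .$$
Indeed, a sequence of counterexamples with $C'\to\infty$ would contradict Lemma 2. Also $P(\|Z^\top\xi\|\le2\sqrt k)\ge3/4$ by Markov's inequality.

Both events hold together with probability at least $1/2$. Lemma 4 now gives $g(u)\ge c\exp(-C(R^2+\|r\|^2))$. Integrating over $B$ proves the claim. $\square$

**Lemma 6.** *Consider a sequence of normalized models, measurable minimizers $\hat u$, and unit vectors $\mathbf a$. Put $a_i:=\mathbf a^\top z_i$.*

*(a) Assume the conditions of Lemma 2, $\|r\|=O(1)$, $\max_i|a_i|\to0$, and*
$$\lim_{\epsilon\downarrow0}\limsup_n\ \max_i\sup_{|y|\le\epsilon}|f_i(y)-f_*|=0 .$$
*Then $\mathbf a^\top\hat u-\sum_ia_ir_i\xrightarrow{\mathcal D}N(0,\theta(1-\theta)/f_*^2)$.*

*(b) Let $r=0$, let the errors have density $f_*e^{-\rho(y)}$ with $f_*=\theta(1-\theta)$, and let $\hat u$ be equivariant. Then this convergence implies $\max_i|a_i|\to0$.*

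*Proof.* Note that $\sum_ia_i^2=1$ and $\sum_ia_iz_i=\mathbf a$.

**1. Linearization**

Let $s=(s_i)$ be nonrandom with $\|s\|=O(1)$. We claim that
$$\sum_ia_i\big[I(e_i\le s_i)-I(e_i\le0)-f_*s_i\big]\xrightarrow{P}0.\tag{9}$$
Since $|F_i(y)-\theta|\le C|y|$ for all $y$, the variance is at most $C\|s\|\max_i|a_i|\to0$.

In the mean, the terms with $|s_i|\le\epsilon$ contribute at most $\|s\|\max_i\sup_{|y|\le\epsilon}|f_i(y)-f_*|$. There are at most $\|s\|^2/\epsilon^2$ other terms, and each is $O(\max_i|a_i|)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (9).

Define
$$\Psi(u):=\sum_ia_i\big[I(e_i\le z_i^\top u-r_i)-\theta\big],\qquad \Psi_0:=\sum_ia_i\big[I(e_i\le0)-\theta\big].$$
We use the usual bracketing argument. If $\|u-u_0\|\le\epsilon$, then $\Psi(u)$ lies between the two corresponding sums with thresholds
$$s_i^\pm:=z_i^\top u_0-r_i\pm\epsilon\,\operatorname{sign}(a_i)\|z_i\| .$$
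Moreover $\sum_ia_is_i^\pm$ differs from $\mathbf a^\top u-\sum_ia_ir_i$ by at most $2\epsilon\sqrt k$. Applying (9) on a finite $\epsilon$-net, and letting $\epsilon\to0$, we obtain for each fixed $R$
$$\sup_{\|u\|\le R}\Big|\Psi(u)-\Psi_0-f_*\Big(\mathbf a^\top u-\sum_ia_ir_i\Big)\Big|\xrightarrow{P}0.\tag{10}$$

**2. Proof of (a)**

The number $\Psi(u)$ is a subgradient at $0$ of the convex function $\tau\mapsto L(u+\tau\mathbf a)$. Hence $\Psi(\hat u-\epsilon\mathbf a)\le0\le\Psi(\hat u+\epsilon\mathbf a)$ for every $\epsilon>0$. By Lemma 2, $\hat u=O_p(1)$. So (10) gives
$$\mathbf a^\top\hat u-\sum_ia_ir_i=-\Psi_0/f_*+o_p(1).$$
Lindeberg's theorem applies to $\Psi_0$.

**3. Proof of (b)**

Put $\Delta(s):=f_*s^2/2-E[\rho(e_1-s)-\rho(e_1)]$. Then $\Delta(0)=\Delta'(0)=0$ and $\Delta''(s)=f_*(1-e^{-\rho(s)})$. So $\Delta$ is continuous, and positive for $s\ne0$.

The Kullback–Leibler divergence of the law of $e$ from that of $e+Z\mathbf a$ equals $f_*/2-\sum_i\Delta(a_i)$. By assumption and equivariance, $\mathbf a^\top\hat u$ converges under these two laws to $N(0,1/f_*)$ and $N(1,1/f_*)$. The divergence between these limits is $f_*/2$.

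Divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence. Thus
$$f_*/2\le\liminf_n\Big(f_*/2-\sum_i\Delta(a_i)\Big).$$
So $\sum_i\Delta(a_i)\to0$. Since $|a_i|\le1$, this gives $\max_i|a_i|\to0$. $\square$

We return to the local polynomial model. The usual bound on the Euclidean norm of the Taylor remainders is $\omega_n\sqrt{n_h}$, which is too large when $\lambda_n\ll n_h$. A polynomial adapted to the design does better.

**Lemma 7.** *Under (i), $Q(x_i)=\mathbf t_i^\top(\mathbf d+\mathbf g)+r_i$ for $i\in I_n$, with nonrandom $\mathbf g$ and $r$ such that*
$$\|\mathbf g\|\le C\omega_n,\qquad\max_i|r_i|\le C\omega_n,\qquad\|r\|\le C\omega_n\sqrt{\lambda_n}.$$

*Proof.* Let $v$ be a polynomial of degree at most $p$ whose coefficient vector has norm one and for which $\sum_iv(t_i)^2=\lambda_n$. Write $v(t)=b\prod_{l=1}^m(t-\alpha_l)$, with $m\le p$ and complex $\alpha_l$. The sum of the absolute values of its coefficients is at least one, so $|b|\prod_l(1+|\alpha_l|)\ge1$.

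Let $c_l$ be the point of $[-1,1]$ nearest to $\alpha_l$. For $t\in[-1,1]$ we have $|t-c_l|\le\min(2,|t-\alpha_l|)$. Therefore
$$(1+|\alpha_l|)\,|t-c_l|\le(2+|t-\alpha_l|)\,|t-c_l|\le4|t-\alpha_l| .$$
Setting $c_l:=0$ for $m<l\le p$, we obtain
$$\prod_{l=1}^p|t-c_l|\le4^p|v(t)|,\qquad|t|\le1.\tag{11}$$

Let $D(t):=Q(x^*+h_nt)-\sum_jd_jt^j$. Its derivatives up to order $p$ vanish at $0$, and $|D^{(p)}|\le\omega_n$ on $[-1,1]$. So $|D^{(l)}|\le\omega_n$ there for all $l\le p$.

Let $\mathbf g$ be the coefficient vector of the Hermite interpolant of $D$ at $c_1,\dots,c_p$, with $\mathbf g=0$ if $p=0$. Divided differences of $D$ of order $l$ are at most $\omega_n/l!$ in absolute value. Newton's formula gives $\|\mathbf g\|\le\omega_n\sum_{l<p}2^l/l!$. The interpolation remainder satisfies
$$|r_i|\le\frac{\omega_n}{p!}\prod_{l=1}^p|t_i-c_l| .$$
This is at most $2^p\omega_n/p!$, and (11) gives the bound on $\|r\|$. $\square$

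**Proof of Theorem 1**

**1. Reduction**

Put $k:=p+1$, $z_i:=S_n^{-1/2}\mathbf t_i$ and $e_i:=Y_i-Q(x_i)$, and take $r$ from Lemma 7. By (ii) this is a normalized model, and $\ell\le k/\lambda_n$. The solutions of (1) correspond to the points $\hat u\in\mathcal M$ through
$$\hat{\mathbf d}-\mathbf d=S_n^{-1/2}\hat u+\mathbf g.\tag{12}$$

**2. The bounds (2)**

Let $\varepsilon$ be below a small constant and $\varepsilon/\omega_n$ above a large one. Then $\|\mathbf g\|\le\varepsilon/2$, and Lemma 3 applies with $R=\varepsilon\sqrt{\lambda_n}/2$. By (12), *all* solutions of (1) lie within distance $\varepsilon$ of $\mathbf d$, except with probability at most $Ce^{-c\lambda_n\varepsilon^2}$.

For the lower bound, let $\mathbf a$ be a unit eigenvector of $S_n$ for $\lambda_n$, and $m:=-\sqrt{\lambda_n}\,\mathbf a^\top\mathbf g$. Then
$$\|\hat{\mathbf d}-\mathbf d\|\ge|\mathbf a^\top\hat u-m|/\sqrt{\lambda_n}.$$
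Take $R=\varepsilon\sqrt{\lambda_n}$. We have $\|r\|\le R$, $\sqrt\ell R\le\varepsilon\sqrt k\le\delta_0$ and $\max_i|r_i|\le\delta_0$. By Lemma 5, with probability at least $ce^{-C\lambda_n\varepsilon^2}$, *no* solution lies within distance $\varepsilon$ of $\mathbf d$.

Since $\omega_n\to0$, statements (a) and (b) follow for the unconstrained estimator.

**3. The constrained estimator**

For $j\ge1$ we have $d_j\to0$. So for small fixed $\varepsilon$ and large $n$, the closed ball of radius $\varepsilon$ about $\mathbf d$ lies in the interior of the constraint set.

If all unconstrained minimizers lie in this ball, they are exactly the constrained minimizers. If none does, then no constrained minimizer does either, because it would be a local and hence a global minimizer. Thus (2) holds for the constrained estimator for these $\varepsilon$ and $n$, which gives (a) and (b). $\square$

**Proof of Theorem 2**

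Let $\mathbf a$ be column $j$ of $S_n^{-1/2}$, divided by its norm $\sigma_{nj}$. Since $\sigma_{nj}^2\le1/\lambda_n$, Lemma 7 and (12) give
$$\hat d_j-d_j=\sigma_{nj}\,\mathbf a^\top\hat u+g_j,\qquad \sigma_{nj}\|r\|\le C\omega_n,\qquad\sqrt\ell\,\|r\|\le C\omega_n\to0.\tag{13}$$
Condition (iii) makes the errors tight, and $\lambda_n\to\infty$ gives $\ell\to0$. In either case Lemma 2 yields (3).

If $\omega_n=O(\sigma_{nj})$, then $\|r\|=O(1)$. Lemma 5 with $R=\delta_0$ yields (4), using only (i) and (ii).

Let $\nu_n$ be either $1$ or $h_n^j$. In both cases $\omega_n=o(\nu_n)$. If $\sigma_{nj}=o(\nu_n)$, then (3) gives $\hat d_j-d_j=o_p(\nu_n)$. Otherwise $\sigma_{nj}/\nu_n$ stays away from zero along a subsequence. On that subsequence $\omega_n=O(\sigma_{nj})$, and (4) excludes $\hat d_j-d_j=o_p(\nu_n)$. $\square$

**Proof of Theorem 3**

With $\mathbf a$ as in the preceding proof, $a_i=w_{ij}/\sigma_{nj}$. The least squares weights reproduce polynomials, so
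$$m_{nj}=d_j+g_j+\sigma_{nj}\sum_ia_ir_i .$$
By (13) and Lemma 7, $m_{nj}-d_j=O(\omega_n)$, $\|r\|=O(1)$, and
$$\frac{\hat d_j-m_{nj}}{\sigma_{nj}}=\mathbf a^\top\hat u-\sum_ia_ir_i .$$
Condition (ii)\*, the continuity of $Q$ and $h_n\to0$ give the density assumption of Lemma 6(a). This proves (5).

In the model of the converse statement, $Q\equiv0$, so $r=0$ and $\mathbf g=0$. Lemma 6(b) gives (iv). $\square$

**Proof of Theorem 4**

Take $z_i:=S_n^{-1/2}\mathbf x_i$, $r:=0$, $\hat u:=S_n^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ and $\mathbf a:=S_n^{-1/2}\mathbf c_n/s_n$. Then $X_n=\mathbf a^\top\hat u$. Part (a) follows from Lemma 2 and from Lemma 5 with $R=\delta_0$ and $m=0$. Part (b) is Lemma 6. $\square$

## 4 Conclusion

Under the smoothness and density conditions of Section 2, and with tight errors where stated, the unconstrained local polynomial quantile estimator obeys the same design criteria as least squares. No moments and no bounds on the coefficients are needed.

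Lemmas 2 to 6 hold in any fixed dimension, but Lemma 7 is special to a scalar covariate. In the plane, take $Q(x)=x_1^2$ and replicate observations at $(\pm h_n,h_n)$ and $(0,h_n-h_n^3)$. The plane interpolating $Q$ at these sites has the value $h_n^2-1$ at the origin, however large $\lambda_n$ is made by replication. A criterion for several covariates must therefore involve the bias as well, and we leave this problem open.

## References

[1] Bai, Z.D. and Wu, Y., 1997. On necessary conditions for the weak consistency of minimum $L_1$-norm estimates in linear models. *Statistics and Probability Letters*, **34**, 193-199.

[2] Chaudhuri, P., 1991. Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*, **19**, 760-777.

[3] Chen, X.R., Wu, Y. and Zhao, L.C., 1995. A necessary condition for the consistency of $L_1$ estimates in linear models. *Sankhyā A*, **57**, 384-392.

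[4] Drygas, H., 1976. Weak and strong consistency of the least squares estimators in regression models. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **34**, 119-127.

[5] Eicker, F., 1963. Asymptotic normality and consistency of the least squares estimators for families of linear regressions. *Annals of Mathematical Statistics*, **34**, 447-456.

[6] Fan, J., Hu, T.-C. and Truong, Y.K., 1994. Robust non-parametric function estimation. *Scandinavian Journal of Statistics*, **21**, 433-446.

[7] Guerre, E. and Sabbah, C., 2012. Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory*, **28**, 87-129.

[8] Knight, K., 1998. Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, **26**, 755-770.

[9] Koenker, R. and Bassett, G., 1978. Regression quantiles. *Econometrica*, **46**, 33-50.

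[10] Kukush, A., Beirlant, J. and Goegebeur, Y., 2005. Nonparametric estimation of conditional quantiles. Preprint, K.U.Leuven.

[11] Ledoux, M. and Talagrand, M., 1991. *Probability in Banach spaces*. Springer, Berlin.

[12] McDiarmid, C., 1989. On the method of bounded differences. In *Surveys in combinatorics*, Cambridge University Press, 148-188.

[13] Pollard, D., 1991. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, **7**, 186-199.

[14] Portnoy, S., 2012. Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics*, **40**, 1714-1736.

[15] Rockafellar, R.T., 1970. *Convex analysis*. Princeton University Press.

[16] Spokoiny, V., Wang, W. and Härdle, W.K., 2013. Local quantile regression. *Journal of Statistical Planning and Inference*, **143**, 1109-1129.

[17] Zhao, L.C., Rao, C.R. and Chen, X.R., 1993. A note on the consistency of M-estimates in linear models. In *Stochastic processes: a Festschrift in honour of Gopinath Kallianpur*, Springer, New York, 359-367.
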